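\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Db}{\bar{D}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Multi-Message Private Information Retrieval:\\ The Exponent of the Linear Capacity for Many Servers and Large Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user privately retrieves $D$ out of $K$ messages that are replicated on $N$ servers. The rate $1-1/N$ is always achievable, and the problem is to determine by how much it can be exceeded. This is open in general when $K/D$ is larger than $2$ and is not an integer. We determine the exponent of the optimal excess for linear schemes in the regime where $N\to\infty$, $D/\ln N\to\infty$, and $K/D$ tends to a non-integer $\kappa>2$. With unrestricted subpacketization, the linear capacity is
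\[
1-\frac1N+N^{-\lfloor\kappa\rfloor-\beta(\kappa-1)+o(1)},\qquad\text{where}\quad \beta(x)=\frac{\ln (x/\lfloor x\rfloor)}{\ln (x/(x-1))}.
\]
For $N=D+1$ and field size at least $3$, we show that the scalar-linear capacity obeys the same formula with $\beta(\kappa)$ in place of $\beta(\kappa-1)$. Thus, for $N=D+1$, the excess rates of the earlier schemes, of the best scalar-linear schemes, of the best linear schemes, and of the Banawan--Ulukus upper bound are separated from one another by powers of $N$. The optimal exponent is attained by a tensor construction in which the sparse sums requested from a server are highly linearly dependent.
\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR)~\cite{CGKS} allows a user to read from a replicated dataset without telling any server which part is being read. For a single requested message, the largest possible download rate, called the capacity, was found by Sun and Jafar~\cite{SJ}. Banawan and Ulukus~\cite{BU} introduced the multi-message version (MPIR), in which $D$ of the $K$ messages are requested from $N$ non-colluding servers. They found the capacity when $K\le 2D$ and when $D\mid K$. For all other parameters they gave a scheme and an upper bound that do not match.

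Building on the randomized scheme of Tian \emph{et al.}~\cite{TSC}, Wang, Heidarzadeh, and Sprintson~\cite{WHS} gave a scheme for $N=D+1$ that is \emph{scalar-linear}, i.e., it does not split the messages into subpackets. It achieves the capacity when $D\mid K$, and for some other parameters it improves on~\cite{BU}. The corresponding rates were later obtained for $N=DL+1$ with $L$ subpackets~\cite{WHS2}, and for every $N$ by linear programming~\cite{HWS}. Recent work studies the subpacketization of the scheme in~\cite{BU} and restricted families of demands~\cite{H,IH}, and lists the tightness of the MPIR bounds as open~\cite{IH}. These works leave two questions. Is it the schemes or the upper bound that should be improved? How much rate is lost by giving up subpacketization?

All of these rates and bounds lie slightly above $1-1/N$, a rate that is achievable for any number of messages~\cite{SRR}. The unknown quantity is therefore the \emph{excess} over $1-1/N$. To compare excess rates, take $N=D+1$ as in~\cite{WHS}, and let $D$ grow with $K/D\to\kappa$, where $\kappa>2$ is not an integer. The schemes above then have excess $N^{-\kappa+o(1)}$, whereas the upper bound allows an excess of order $N^{-\lfloor\kappa\rfloor}$. The existing results thus do not determine the exponent.

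In this work, we determine this exponent for linear schemes and for scalar-linear schemes. The result for linear schemes holds more generally whenever $N\to\infty$ and $D/\ln N\to\infty$. In both cases the exponent lies strictly between $\lfloor\kappa\rfloor$ and $\kappa$, and the two exponents are different. For $\kappa=2.5$, for example, they are $2.369\ldots$ and $2.436\ldots$, respectively. Hence, in this regime, both the schemes and (for linear schemes) the upper bound can be improved by a power of $N$. Subpacketization itself is worth a power of $N$ in the excess rate.

Both of our schemes use layers of sums, where sums of unwanted messages from one server cancel interference at the other servers. This idea is due to~\cite{SJ,BU}. The main new ingredient is the top layer of the linear scheme. It packs a very large number of sparse sums into a space of small dimension, without creating further combinations that involve only unwanted messages. The matching converse follows a query through a random family of subsets of the messages, and rests on an exchange inequality for a single message.

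\section{Problem Setup}
We write $[i]:=\{1,\dots,i\}$. Each of $N$ non-colluding servers stores $K$ independent and uniformly distributed messages $X_1,\dots,X_K$, which are vectors of the same length over $\F_q$. The user wants the messages indexed by a uniformly random $D$-subset $W\subseteq[K]$. We write
\[
E:=[K]\setminus W,\qquad \Db:=K-D .
\]
The user sends one query to each server. The queries are random, may depend on $W$, and are independent of the messages. The \emph{privacy condition} requires the distribution of each individual query to be the same for all $W$. The \emph{recoverability condition} requires the queries and the answers to determine the requested messages.

In a \emph{linear} protocol, each message is split into $L$ subpackets of equal size, and each query is a list of $\F_q$-linear combinations of the $KL$ subpackets, which the server evaluates. The length of the list may be random, and may be zero. The protocol is \emph{scalar-linear} if $L=1$. (In~\cite{WHS}, the word linear refers to this special case.) The \emph{rate} is $DL$ divided by the expected total number of downloaded combinations, and the \emph{excess} is the rate minus $1-1/N$. The \emph{linear capacity} $C_{\rm lin}$ is the supremum of the rates of linear protocols over all $L$. The \emph{scalar-linear capacity} $C_{\rm sc}$ is the supremum for $L=1$.

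Let $V_i\cong\F_q^L$ be the space of linear combinations of the subpackets of $X_i$, and let $V_S:=\bigoplus_{i\in S}V_i$. The query to server $n$ spans a subspace $U_n\subseteq V_{[K]}$, and recoverability means that
\[
V_W\subseteq U_1+\dots+U_N .
\]
The \emph{support} of a vector in a direct sum indexed by $[K]$ is the set of indices of its nonzero components. For a subspace $U$ of such a direct sum, $U(S)$ denotes the space of vectors of $U$ whose support is contained in $S$.

We consider sequences of parameters such that
\begin{equation}\label{eq:regime}
N\to\infty,\qquad \frac{D}{\ln N}\to\infty,\qquad \frac KD\to\kappa,
\end{equation}
where $\kappa$ is a fixed non-integer. All asymptotic notation refers to such a sequence, and implied constants may depend on $\kappa$. Our goal is to find the exponents of the excess of $C_{\rm lin}$ and $C_{\rm sc}$.

\section{Main Results}
Throughout, we let $m:=\lfloor\kappa\rfloor$, and for non-integer $x>1$ we define
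\[
\beta(x):=\frac{\ln (x/\lfloor x\rfloor)}{\ln (x/(x-1))}\in(0,1).
\]

\begin{theorem}\label{thm:1}
Let $\kappa>2$ be a non-integer. In the regime~\eqref{eq:regime}, over any finite field,
\[
C_{\rm lin}=1-\frac1N+N^{-m-\beta(\kappa-1)+o(1)} .
\]
\end{theorem}

The converse covers every linear protocol. It makes no assumption on the subpacketization, on symmetry, or on the answer lengths. The scheme that matches it has answers of fixed length.

\begin{theorem}\label{thm:2}
Let $\kappa>1$ be a non-integer, let $q\ge3$, and let $N=D+1$. As $D\to\infty$ with $K/D\to\kappa$,
\[
C_{\rm sc}=1-\frac1N+N^{-m-\beta(\kappa)+o(1)} .
\]
\end{theorem}

As in~\cite{WHS}, the scheme for Theorem~\ref{thm:2} downloads at most one linear combination from each server.

To compare with earlier work, we recall the form of the rates in~\cite{BU,WHS,WHS2,HWS} for $K>2D$. Each of them equals $(1-1/N)/(1-z_0)$ for some nonnegative $z_0,\dots,z_K$ satisfying
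\begin{equation}\label{eq:rec}
\sum_{t=0}^K\binom Kt z_t=1,\qquad (N-1)z_s=\sum_{a=1}^D\binom Da z_{s+a}\quad(0\le s\le \Db).
\end{equation}
For $t\ge1$, the number $z_t$ is proportional to the frequency of the sums that involve a given set of $t$ messages. These works differ in how they choose and implement a solution of~\eqref{eq:rec}.

\begin{proposition}\label{prop:1}
Let $\kappa>2$ be a non-integer and let $N=D+1$. As $D\to\infty$ with $K/D\to\kappa$, every nonnegative solution of~\eqref{eq:rec} has $z_0=(1+o(1))N^{-K/D}$, and hence has excess $N^{-\kappa+o(1)}$.
\end{proposition}

\begin{remark}\label{rem:1}
For $K\ge 2D$, the converse of~\cite{BU} bounds the rate of every protocol by
\[
\left(\frac{1-N^{-\lfloor K/D\rfloor}}{1-1/N}+\Big(\frac KD-\Big\lfloor\frac KD\Big\rfloor\Big)N^{-\lfloor K/D\rfloor}\right)^{-1},
\]
whose excess is $\Theta(N^{-m})$. For every non-integer $\kappa>2$, the four exponents are distinct:
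\[
m<m+\beta(\kappa-1)<m+\beta(\kappa)<\kappa .
\]
To see this, let $\varphi:=\kappa-m$. For $x\in\{\kappa-1,\kappa\}$, the number $\beta(x)$ is the mass of $[0,\varphi]$ under the probability density on $[0,1]$ proportional to $1/(x-s)$. This density is strictly increasing in $s$, so $\beta(\kappa)<\varphi$. The ratio $(\kappa-s)/(\kappa-1-s)$ is also strictly increasing, so $\beta(\kappa-1)<\beta(\kappa)$.
\end{remark}

\begin{remark}
Our results are asymptotic, and do not give the exact capacity for fixed parameters. The scheme for Theorem~\ref{thm:1} uses more than $K!$ subpackets, a number that we have not tried to reduce. Its rate is also a lower bound on the unrestricted capacity of MPIR. Our converse uses linearity, and we do not know whether nonlinear protocols can achieve a smaller exponent.
\end{remark}

\section{Proof of Theorem~\ref{thm:1}}
We first reduce the design of a protocol to the design of one subspace (Section~\ref{sec:template}). We construct this subspace in Sections~\ref{sec:top} and~\ref{sec:scheme}, and prove the converse in Section~\ref{sec:converse}.

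The construction is carried out over a sufficiently large finite extension $\F$ of $\F_q$. This loses nothing, because an $\F$-linear protocol is an $\F_q$-linear protocol with more subpackets and the same rate.

\subsection{From Templates to Protocols}\label{sec:template}
A \emph{template} is a subspace $U\subseteq Z_1\oplus\dots\oplus Z_K$, where the $Z_i$ are finite-dimensional spaces over $\F$. It describes a query up to the choice of subpackets. We write $Z_S:=\bigoplus_{i\in S}Z_i$. Direct sums of templates are taken separately in each index $i$. A template is \emph{symmetric} if, for every permutation $\pi$ of $[K]$, there are isomorphisms $Z_i\to Z_{\pi(i)}$ that together map $U$ onto itself.

Given $W$, let $P$ be the projection of $U$ onto $Z_E$. This is the \emph{interference} of the template. It contains $U(E)$, and it has dimension $\dim U-\dim U(W)$.

A \emph{tag} with \emph{label} $S\ne\emptyset$ is a linear functional $\chi$ on $U$ that can be read from each single component in $S$. That is, for every $i\in S$ there is a linear functional $\chi_i$ on $Z_i$ such that $\chi(x)=\chi_i(x_i)$ for all $x\in U$. A list of tags \emph{separates} a subspace if no nonzero vector of that subspace is annihilated by all of them.

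\begin{lemma}\label{lem:template}
Let $K\ge2D$ and $N\ge2$. Let $U$ be a symmetric template of dimension $u>0$ with $\sum_i\dim Z_i\le Nu$. Suppose that for every $W$ there are
\begin{itemize}
\item tags $\chi_1,\dots,\chi_k$, with labels $S_1,\dots,S_k\subseteq E$, that separate $U(E)$, and
\item linearly independent vectors $v_{n,c}\in P$, for $n\in[N]$ and $c\in[k]$, with $v_{n,c}$ supported in $S_c$.
\end{itemize}
Then there is a linear protocol with excess $\dim U(W)/(Nu)$.
\end{lemma}

\begin{proof}
Fix $W$, and let $L:=Nu-\dim P=(N-1)u+\dim U(W)$. By symmetry, $L$ does not depend on $W$.

\emph{Step 1: Aligning the interference.} Define $\phi_n:P\to P$ by $\phi_n(x):=\sum_c\chi_c(x)v_{n,c}$. This map acts on each component separately: on $Z_i$, for $i\in E$, it is given by
\[
z\mapsto\sum_{c:\,i\in S_c}\chi_{c,i}(z)\,(v_{n,c})_i .
\]
By the two hypotheses, $(x_1,\dots,x_N)\mapsto\sum_n\phi_n(x_n)$ is injective on $U(E)^N$. Let $g_n:=\phi_n+a\cdot\mathrm{id}$. For all but finitely many scalars $a$, this injectivity also holds for the maps $g_n$, and each $g_n$ is invertible on each $Z_i$ with $i\in E$. Fix such an $a$. Then $g_n(P)=P$.

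\emph{Step 2: Adding the demand.} In $Z_E\oplus Z_W^{\oplus N}$, let $U_n'$ be the image of $U$ under the map that applies $g_n$ to the components in $E$ and places the components in $W$ in the $n$th copy of $Z_W$. The sum of the $U'_n$ is direct. Indeed, if the images of $x_1,\dots,x_N\in U$ add up to zero, then each $x_n$ lies in $U(E)$, and so each $x_n$ is zero by Step~1. The sum has dimension $Nu$ and projects onto $P$. It therefore meets $Z_W^{\oplus N}$ in a space $Y$ of dimension $L$. After fixing bases of the $Z_w$, choose $L$ coordinates on which $Y$ projects bijectively.

Now take the direct sum of $D$ copies of this construction, transported by the $D$ powers of a cyclic permutation of $W$. Keep the names $U'_n$ and $Y$ for the resulting spaces, and denote the ambient space by $\bigoplus_i Z_i'$. Each $U'_n$ is the image of $U^{\oplus D}$ under injections $\iota_{n,i}:Z_i^{\oplus D}\to Z_i'$. Moreover, each $w\in W$ now owns exactly $L$ of the $DL$ chosen coordinates.

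\emph{Step 3: Forming the queries.} Choose linear maps $\psi_i:Z'_i\to V_i=\F^L$ such that (i) they map $Y$ onto $V_W$, and (ii) every $\psi_i\iota_{n,i}$ is injective. Projection onto the chosen coordinates satisfies (i). Each condition in (ii) can be satisfied, since
\[
D\dim Z_i\le DNu/K\le (N-1)u\le L .
\]
Each of these finitely many conditions thus holds outside the zero set of a nonzero polynomial, so all of them can be met over a large field. The user composes the $\psi_i$ with independent uniformly random elements of $\mathrm{GL}_L(\F)$, and sends to server $n$ the reduced echelon basis of the image of $U'_n$.

Recoverability follows from (i). By (ii), each server sees the image of $U^{\oplus D}$ under $K$ independent uniformly random injections $Z_i^{\oplus D}\to V_i$, whatever $W$ is. This proves privacy. The rate is $DL/(NDu)=1-1/N+\dim U(W)/(Nu)$.
\end{proof}

\subsection{The Top Layer}\label{sec:top}
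Fix a small $\epsilon>0$, and let
\[
\eta:=\frac{K-2D}{K-D},\qquad h:=\left\lceil\frac{(1+\epsilon)\ln N}{(m-1)\ln(1/\eta)}\right\rceil,\qquad \ell:=(m-1)h,\qquad t:=\Big\lceil\frac{\ell}{\eta}\Big\rceil,\qquad R:=\lceil\eta^{-\ell}\rceil .
\]
Then $\eta\to(\kappa-2)/(\kappa-1)$ and $R=N^{1+\epsilon+o(1)}$. The numbers $h,\ell,t$ are $\Theta(\ln N)$, and hence $o(D)$. Consequently, a product of $O(t)$ factors that are uniformly $1+o(1)$ equals $N^{o(1)}$.

The next lemma gives a template in which sparse interference vectors account for an $N^{-o(1)}$ fraction of the dimension, while the part supported in $E$ is smaller by a factor of about $R$.

\begin{lemma}\label{lem:top}
There are a template $A\subseteq\bigoplus_iZ_i$ with $\sum_i\dim Z_i\le R\Db^tN^{o(1)}$, and an integer $\mu_0\ge R\Db^tN^{-o(1)}$, such that the following hold for every $W$.
\begin{itemize}
\item[(a)] $A(E)$ is separated by a list of tags whose labels are $\ell$-subsets of $E$, each such subset being used exactly $\ell!\,\Db^{t-\ell}$ times.
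\item[(b)] The interference of $A$ contains $\mu_0$ linearly independent vectors, each of which is supported in an $\ell$-subset of $E$.
\end{itemize}
\end{lemma}

The construction uses tensor powers of MDS matrices, in a way that resembles the multilinear constructions of regenerating codes in~\cite{EM,DLW}. Here we need many such tensor products, linked together in a chain.

\begin{proof}
\emph{Construction.} Take $Rt$ matrices of size $\Db\times K$, to be specified below. Each will be MDS, meaning that any $\Db$ of its columns are linearly independent. Group them into $R$ tuples of length $t$, called the \emph{main tuples}. Pass from each main tuple to the next by replacing one matrix at a time. This gives a \emph{chain} $\boldsymbol\alpha^1,\boldsymbol\alpha^2,\dots$ of at most $Rt$ tuples, in which consecutive tuples differ in one position.

A tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_t)$ acts on $\mathcal T:=(\F^K)^{\otimes t}$ as $\alpha_1\otimes\dots\otimes\alpha_t$. To \emph{open} a position of a tuple is to replace its matrix by the $K\times K$ identity matrix. We use two kinds of \emph{probes}:
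\begin{itemize}
\item every tuple of the chain with one position opened, in all $t$ ways;
\item for $j\in[\ell]$, the tuple $\Lambda_j$ obtained from $\boldsymbol\alpha^1$ by opening positions $1,\dots,j$.
\end{itemize}
For a probe $\boldsymbol\gamma$ and $\xi\in\mathcal T$, each entry of the tensor $\boldsymbol\gamma\xi$ has an index in $[K]$ at each open position. Record this entry in component $i$ for every $i$ that occurs as one of these indices. The records from all probes define a linear map $\rho:\mathcal T\to\bigoplus_iZ_i$. Note that
\begin{equation}\label{eq:supp}
\rho(e_{i_1}\otimes\dots\otimes e_{i_t})\ \text{ is supported in }\ \{i_1,\dots,i_t\}.
\end{equation}
Let $\mathcal T_0$ be the span of the basis tensors with $t$ distinct indices, and let $A:=\rho(\mathcal T_0)$. Since $K/\Db\le1/\eta$,
\[
\sum_i\dim Z_i\le Rt^2K\Db^{t-1}+\ell^2K^\ell\Db^{t-\ell}\le R\Db^tN^{o(1)} .
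\]

\emph{Proof of (a).} Let $\xi\in\mathcal T_0$ be such that $\rho(\xi)$ is supported in $E$. Each matrix is bijective on the coordinate subspace $\F^E$. Hence there is $\zeta\in(\F^E)^{\otimes t}$ with $\boldsymbol\alpha^1\zeta=\boldsymbol\alpha^1\xi$. Let $\xi':=\xi-\zeta$. Then $\boldsymbol\alpha^1\xi'=0$, and $\rho(\xi')$ is supported in $E$ by~\eqref{eq:supp}.

Suppose that a tuple annihilates $\xi'$, and that opening its position $c$ produces a probe $\boldsymbol\gamma$. We claim that $\boldsymbol\gamma\xi'=0$. The entries of $\boldsymbol\gamma\xi'$ whose $c$th index is in $W$ are recorded in components of $W$, so they are zero. The matrix that was in position $c$ is injective on $\F^E$, and applying it in position $c$ of $\boldsymbol\gamma\xi'$ gives zero. The claim follows.

Once $\boldsymbol\gamma\xi'=0$, we may put any matrix in position $c$, and the resulting tuple still annihilates $\xi'$. By induction along the chain, all probes of the first kind annihilate $\xi'$. By induction on $j$, so do $\Lambda_1,\dots,\Lambda_\ell$. Therefore
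\[
\rho(\xi)=\rho(\zeta)\qquad\text{and}\qquad \Lambda_\ell\xi=\Lambda_\ell\zeta .
\]

An entry of $\Lambda_\ell\xi$ whose first $\ell$ indices are distinct elements of $E$ is recorded in each of these $\ell$ components. It thus defines a tag labeled by this $\ell$-set, and each label occurs $\ell!\,\Db^{t-\ell}$ times. All other entries of $\Lambda_\ell\xi$ vanish, because $\xi\in\mathcal T_0$ and $\rho(\xi)$ is supported in $E$. If the tags vanish as well, then $\Lambda_\ell\zeta=0$. As $\Lambda_\ell$ is injective on $(\F^E)^{\otimes t}$, we get $\zeta=0$, and so $\rho(\xi)=0$.

\emph{Proof of (b).} Let $\mathcal I$ be the set of basis tensors with distinct indices, exactly $\ell$ of which are in $E$. Since $D/\Db=1-\eta$,
\[
|\mathcal I|=\binom t\ell D^{t-\ell}\Db^{\ell}N^{o(1)}=\eta^{-\ell}\,\Db^t\;\Pb\big(\Bin(t,\eta)=\ell\big)\,N^{o(1)}=R\Db^tN^{o(1)} .
\]
The last step holds because $|\ell-\eta t|\le1$, so that the probability is $\Theta(t^{-1/2})$. Let $\mu_0:=\lceil|\mathcal I|/2\rceil$. By~\eqref{eq:supp}, it suffices that $\rho$, followed by the projection onto $Z_E$, have rank at least $\mu_0$ on the span of $\mathcal I$.

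We first achieve this rank for a single $W$, ignoring the MDS requirement. Let each of the $Rt$ matrices be the coordinate projection onto $W\cup J$, where the sets $J\subseteq E$ have size $K-2D$ and are chosen uniformly and independently. A given main tuple retains all $t$ indices of a given member of $\mathcal I$ with probability $\eta^\ell$. When this happens, we open a position where that member has an index in $E$, and we see that its coefficient is recorded, by itself, in a component of $E$. The rank is therefore at least the number of members retained by some main tuple. The expectation of this number is
\[
\big(1-(1-\eta^\ell)^R\big)|\mathcal I|\ge(1-1/e)|\mathcal I| .
\]
Thus, for each $W$, some minor of order $\mu_0$ is a nonzero polynomial in the entries of the $Rt$ matrices. The maximal minors of these matrices are nonzero polynomials too. Over a large field, we choose the matrices so that none of these finitely many polynomials vanishes.
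\end{proof}

\subsection{Proposed Scheme and Its Rate}\label{sec:scheme}
For nonempty $T\subseteq[K]$, a \emph{$T$-sum} is the one-dimensional template spanned by the all-one vector, with $Z_i=\F$ for $i\in T$ and $Z_i=0$ otherwise. It has a nonzero tag with label $T$. Our template $U$ is the direct sum of the following layers.

\medskip\noindent
\textbf{Top layer.} Take $2N^{m-1}$ copies of each of the $K!$ relabelings of $A$, for a total of $G:=2N^{m-1}K!$ copies. For each $D$-set, fix the tags and vectors of Lemma~\ref{lem:top}, assign to each vector an $\ell$-set as in part (b), and transport these choices by the relabelings. By symmetry, for every $W$, each $\ell$-subset of $E$ labels $\nu$ tags and is assigned $\mu$ vectors, where
\[
\nu:=G\,\ell!\,\Db^{t-\ell},\qquad \mu:=G\mu_0\Big/\binom{\Db}{\ell}.
\]
All of these vectors together are linearly independent. For large $N$, we have $\mu/\nu\ge\mu_0/\Db^t\ge2N$.

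\medskip\noindent
\textbf{Layers $1,\dots,m-1$.} Layer $j$ consists of $z_j$ copies of the $T$-sum for every $T$ of size $jh$, where
\[
z_{m-1}:=\frac{\mu}{2N},\qquad z_j:=\frac1N\binom Dh z_{j+1}\quad(1\le j\le m-2).
\]
These numbers are integers, because $\mu$ is a multiple of $2N^{m-1}$.

\medskip
The template $U$ is symmetric. The space $U(E)$ is separated by the tags of the top layer together with the tags of the $T$-sums with $T\subseteq E$. Lemma~\ref{lem:template} requires $N$ interference vectors for each tag. An $\ell$-subset of $E$ labels $\nu+z_{m-1}\le\mu/N$ tags, so the top layer supplies the vectors for these labels. For $j\le m-2$, a set $S\subseteq E$ of size $jh$ labels $z_j$ tags. The $T$-sums of layer $j+1$ with $T\setminus W=S$ supply exactly $\binom Dhz_{j+1}=Nz_j$ vectors supported on $S$. Since $U$ is a direct sum, all the supplied vectors are linearly independent.

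Next, let $u_j:=z_j\binom K{jh}$ be the dimension of layer $j$, and put $u_m:=G\mu_0$. The definition of $z_j$ gives $z_j\binom{\Db}{jh}\le u_{j+1}/N$. Also, if $\epsilon$ is small enough and $N$ is large, then
\[
\binom K{jh}\Big/\binom{\Db}{jh}\le\Big(\frac{\kappa}{\kappa-1}+o(1)\Big)^{\ell}\le N ,
\]
because $\kappa/(\kappa-1)<(\kappa-1)/(\kappa-2)$. Hence $u_j\le u_{j+1}$ for all $j$. Together with Lemma~\ref{lem:top}, this shows that the dimension $u$ and the component spaces of $U$ satisfy
\[
G\mu_0\le u\le\sum_i\dim Z_i\le G\mu_0N^{o(1)} .
\]
All hypotheses of Lemma~\ref{lem:template} are therefore met. Layer~$1$ gives $\dim U(W)\ge z_1\binom Dh$, so the excess is at least
\[
\frac{z_1\binom Dh}{Nu}=N^{-m+o(1)}\,\frac{\binom Dh^{m-1}}{\binom{\Db}{\ell}}
=N^{-m+o(1)}\Big(\frac{m-1}{\kappa-1}\Big)^{\ell}
=N^{-m-(1+\epsilon)\beta(\kappa-1)+o(1)} .
\]
Here we used $\ell!/(h!)^{m-1}=(m-1)^\ell N^{o(1)}$. Since $\epsilon$ can be arbitrarily small, this proves the lower bound in Theorem~\ref{thm:1}.

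\subsection{Converse}\label{sec:converse}
Consider any linear protocol with nonnegative excess. In this subsection, $U$ denotes the query space of a uniformly random server. By privacy, $U$ is independent of $W$. Let
\[
u:=\Ex\dim U,\qquad f:=\Ex\dim U(W),\qquad \bar U:=U_1+\dots+U_N .
\]
We measure the redundancy of the answers and the misalignment of the interference by
\[
\sigma:=\sum_n\dim U_n-\dim\bar U,\qquad \tau_n:=\dim\bar U-\dim(U_n+V_W).
\]
Both are nonnegative. Let $\delta_0:=\Ex\sigma+\frac1N\sum_n\Ex\tau_n$. Since $\dim(U_n+V_W)=\dim U_n+DL-\dim U_n(W)$, we have $DL=(N-1)u+f-\delta_0$. The rate is at most $DL/(Nu)$, so
\begin{equation}\label{eq:excess}
0\le\text{excess}\le\frac{f-\delta_0}{Nu}.
\end{equation}
In particular, $\delta_0\le f$. It remains to bound $f/u$.

Let $S_x\subseteq[K]$ contain each index independently with probability $x$, independently of $U$, and let $F(x):=\Ex\dim U(S_x)$. This function is nondecreasing. Put
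\[
p:=\frac DK+\sqrt{\frac{(m+2)\ln N}{2K}},\qquad \delta:=\delta_0+N^{-m-1}u .
\]
Then $p\to1/\kappa$. Hoeffding's bound $\Pb(\Bin(K,p)\le K(p-a))\le e^{-2Ka^2}$~\cite{Hoe} gives $\Pb(|S_p|<D)\le N^{-m-2}$. In particular, $F(p)\ge f/2$.

\begin{lemma}\label{lem:align}
Let $S,T,J_1,\dots,J_k$ be random subsets of $[K]$, where $k\ge0$ is also random, and suppose that these data are independent of $U$. Suppose further that $S$ is distributed as $S_p$ and is independent of $k$, that $T\cap S=\emptyset$, and that $J_a\supseteq S$ for all $a$. Then $H:=\sum_{a\le k}U(J_a)$ satisfies
\[
N\,\Ex\dim\big(U(T)\cap H\big)\le\Ex\dim H+\delta\,\Ex k .
\]
\end{lemma}

\begin{proof}
We have $\dim(U(T)\cap H)\le k\dim U$, so the event $|S|<D$ contributes at most $N^{-m-1}u\,\Ex k$ to the left side. If $|S|\ge D$, choose $W$ uniformly among the $D$-subsets of $S$, and run the protocol with this demand. By privacy, each $U_n$ is independent of the sets. Moreover, given $|S|\ge D$ and $k$, the set $W$ is uniform.

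Let $H_n:=\sum_aU_n(J_a)$, $B_n:=U_n(T)\cap H_n$, and $\bar H:=V_W+\sum_a\bar U(J_a)$. The space $\sum_nB_n$ is contained in $\bar H$ and meets $V_W$ only in zero. The kernel of the addition map $\bigoplus_nB_n\to\bar U$ has dimension at most $\sigma$. Therefore
\[
\sum_n\dim B_n\le\dim\bar H-DL+\sigma .
\]
Since $J_a\supseteq W$, we have $(U_n+V_W)(J_a)=U_n(J_a)+V_W$, and this space has codimension at most $\tau_n$ in $\bar U(J_a)$. Thus $\dim\bar H-DL\le\dim H_n+k\tau_n$ for every $n$. It follows that
\[
\sum_{n'}\dim B_{n'}\le\dim H_n+k(\sigma+\tau_n),
\]
which is also true when $k=0$. Averaging over $n$ and taking expectations completes the proof.
\end{proof}

Taking $k=1$ and $J_1=S\cup T$ gives $NF(x)\le F(x+p)+\delta$ for $0\le x\le1-p$. This is a linear-algebraic counterpart of the recursion in~\cite{SJ,BU}. By iteration,
\begin{equation}\label{eq:BU}
F(1-jp)\le N^{-j}u+2\delta/N\qquad(0\le j\le m).
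\end{equation}

To go further, we apply Lemma~\ref{lem:align} with many sets. For large $N$ we have $mp<1<(m+1)p$. For the rest of this subsection, let
\[
\eta:=\frac{1-2p}{1-p},\qquad\theta:=\frac{(m-1)p}{1-p},\qquad b:=\frac{\ln\theta}{\ln\eta}.
\]
Then $0<\eta<\theta<1$, $\eta^b=\theta$, and $b\to\beta(\kappa-1)$.

A \emph{configuration} $\omega$ assigns to each index $i\in[K]$ one of the four states $(1,1)$, $(0,1)$, $(1,\eta)$, $(0,0)$. Let $T$ be the set of indices whose state has first entry $1$. For $\lambda>0$, draw a Poisson$(\lambda)$ number of independent sets $J_a$. Each of them contains each index independently, with probability equal to the second entry of its state. Let $H_\lambda:=\sum_aU(J_a)$, and define
\[
\Psi(\omega):=\int_0^\infty\Ex\dim\big(U(T)\cap H_\lambda\big)\;b\lambda^{-1-b}\,d\lambda .
\]
The integral is finite, since the expectation is at most $u\min\{1,\lambda\}$.

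\begin{lemma}[Exchange inequality]\label{lem:exchange}
Fix the states of all indices except $i$, and regard $\Psi$ as a function of the state of $i$. Then
\[
\theta\,\Psi(1,1)+\Psi(0,0)\le\theta\,\Psi(0,1)+\Psi(1,\eta).
\]
\end{lemma}

\begin{proof}
Generate $T$ and the sets $J_a$ on $[K]\setminus\{i\}$, and mark each $a$ independently with probability $\eta$. Let
\[
M_0:=U(T),\quad M_1:=U(T\cup\{i\}),\quad H^0:=\sum_aU(J_a),\quad H^1:=\sum_{a\text{ marked}}U(J_a\cup\{i\}).
\]
The spaces $M_1\cap H^1$ and $M_0\cap H^0$ both lie in $M_1\cap(H^0+H^1)$, and their intersection lies in $M_0\cap H^1$. Hence
\[
\dim(M_1\cap H^1)+\dim(M_0\cap H^0)\le\dim(M_0\cap H^1)+\dim\big(M_1\cap(H^0+H^1)\big).
\]
The second and fourth terms correspond to the states $(0,0)$ and $(1,\eta)$ at intensity $\lambda$. The number of marked sets is Poisson$(\eta\lambda)$, so the first and third terms correspond to the states $(1,1)$ and $(0,1)$ at intensity $\eta\lambda$. Take expectations and integrate. The change of variable from $\lambda$ to $\eta\lambda$ gives the factor $\eta^b=\theta$.
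\end{proof}

For $0\le j\le m-1$, let $\mathcal P_j$ be the distribution of configurations in which the states are independent, and equal to
\[
(1,1)\ \text{ with probability } p,\qquad (1,\eta)\ \text{ with probability } \frac{j(1-p)}{m-1},\qquad (0,0)\ \text{ otherwise.}
\]
Let $\mathcal Q_j$ be the same distribution with $(0,1)$ in place of $(1,1)$. The pair $(U,H_\lambda)$ has the same distribution under $\mathcal P_j$ and $\mathcal Q_j$, and under $\mathcal P_j$ we always have $H_\lambda\subseteq U(T)$. Let $\Phi_j$ be the mean of $\Psi$ under $\mathcal P_j$, and let $\Phi_j'\le\Phi_j$ be the contribution of $\lambda\le N$ to this mean.

Since $(1-p)/(m-1)=p/\theta$, Lemma~\ref{lem:exchange}, multiplied by $p/\theta$, shows that changing the distribution of one index from that in $\mathcal P_{j-1}$ to that in $\mathcal Q_j$ does not decrease the mean of $\Psi$. Changing the indices one at a time, we obtain
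\[
\Phi_{j-1}\le\Ex_{\mathcal Q_j}\Psi\qquad(1\le j\le m-1).
\]
We split the integral on the right at $\lambda=N$. For $\lambda\le N$, apply Lemma~\ref{lem:align}, with $S$ the set of indices in state $(0,1)$. This part is at most $\Phi'_j/N+\frac{b}{1-b}N^{-b}\delta$. For $\lambda>N$, use
\[
\Ex\dim U(T)=F\Big(\frac{j(1-p)}{m-1}\Big)\le F\big(1-(m-j)p\big),
\]
which holds because $\theta<1$. The range $\lambda>N$ has total weight $N^{-b}$. By~\eqref{eq:BU}, we conclude that
\begin{equation}\label{eq:step}
\Phi_{j-1}\le\frac{\Phi'_j}{N}+N^{-(m-j)-b}u+O(N^{-b}\delta).
\end{equation}

It remains to evaluate the two ends of this recursion. Under $\mathcal P_{m-1}$, each $J_a$ is distributed as $S_{1-p}$, because $p+(1-p)\eta=1-p$. Thus $\Ex\dim H_\lambda\le\lambda F(1-p)$, and~\eqref{eq:BU} gives $\Phi'_{m-1}=O(N^{-b}(u+\delta))$. Under $\mathcal P_0$, every $J_a$ equals $T$, which is distributed as $S_p$. Thus
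\[
\Phi_0=F(p)\int_0^\infty(1-e^{-\lambda})\,b\lambda^{-1-b}\,d\lambda=\Gamma(1-b)F(p)\ge f/2 .
\]
Combining~\eqref{eq:step} for $j=1,\dots,m-1$ yields
\[
f=O\big(N^{-(m-1)-b}u+N^{-b}\delta\big).
\]
As $\delta\le f+N^{-m-1}u$ and $N^{-b}\to0$, it follows that $f=O(N^{-(m-1)-b}u)$. By~\eqref{eq:excess}, the excess is $O(N^{-m-b})$, with a constant that does not depend on the protocol. This completes the proof of Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:2}}
In this section, $N=D+1$, $L=1$, and $p:=D/K$.

\subsection{Proposed Scheme}
Let $z_0,\dots,z_K\ge0$ and $\hat z_s:=\sum_{a=1}^D\binom Daz_{s+a}$. Suppose that
\begin{equation}\label{eq:ineq}
\sum_{t=0}^K\binom Ktz_t=1,\qquad \hat z_0=Dz_0,\qquad \hat z_s\ge Dz_s\quad(1\le s\le\Db).
\end{equation}
We show that the rate $(1-1/N)/(1-z_0)$ is achievable. The scheme uses cyclic shifts as in~\cite{WHS}. It also allows all $N$ answers to involve the demand, in which case the interference is eliminated jointly, as in~\cite{SRR}. This option is what relaxes the equalities in~\eqref{eq:rec} to the inequalities in~\eqref{eq:ineq}.

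\medskip\noindent
\textbf{Step 1.} The user chooses $S\subseteq E$ with probability $z_s+\hat z_s$, where $s=|S|$. These probabilities add up to $1$ by Vandermonde's identity. The user then chooses $a\in[D]$ with probability $\binom Daz_{s+a}/\hat z_s$, and a uniformly random ordering $w_1,\dots,w_D$ of $W$. For $n\in[D]$, let $T_n:=\{w_n,\dots,w_{n+a-1}\}$, with subscripts taken cyclically. With probability $Nz_s/(z_s+\hat z_s)$, let $T_N:=\emptyset$, and otherwise let $T_N:=T_1$.

\medskip\noindent
\textbf{Step 2.} The user takes an invertible $N\times N$ matrix, with columns indexed by $W\cup\{*\}$, whose $n$th row has support exactly $T_n\cup\{*\}$. Such a matrix exists. Indeed, the pattern contains the matching $n\mapsto w_n$, $N\mapsto *$, so the determinant is a nonzero polynomial of degree at most one in each entry, and $|\F_q^\times|\ge2$. The columns are multiplied by independent uniform elements of $\F_q^\times$. Let $Y:=\sum_{i\in S}c_iX_i$, with independent uniform $c_i\in\F_q^\times$. Each row specifies a linear combination of the demand messages and $Y$.

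\medskip\noindent
\textbf{Step 3.} The $N$ combinations are assigned to the servers in a uniformly random order. A server that receives the zero combination sends nothing. The user decodes by inverting the matrix.

\medskip
A given server sees the support $S\subseteq E$ with probability $z_s$. For a set $T\subseteq W$ of size $a\ge1$, it sees the support $S\cup T$ with probability $\hat z_s\cdot z_{s+a}/\hat z_s=z_{s+a}$. Given the support, the coefficients are independent and uniform on $\F_q^\times$. The privacy condition therefore holds. The expected download is $N(1-z_0)$, which gives the claimed rate.

\subsection{Choice of Probabilities}
We define the $z_t$ up to normalization. Fix $0<\epsilon<1/m$, and let
\[
h:=\left\lceil\frac{(1+\epsilon)\ln N}{m\ln(1/(1-p))}\right\rceil,\qquad z_{mh}:=\binom K{mh}^{-1},\qquad z_{jh}:=\frac1D\binom Dhz_{(j+1)h}\quad(1\le j<m).
\]
This ensures that $\hat z_s\ge Dz_s$ for $s=h,\dots,(m-1)h$. We call $\binom Ktz_t$ the \emph{mass} at $t$, and we write
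\[
\pi(t,s):=\binom{\Db}{s}\binom D{t-s}\Big/\binom Kt .
\]
For $1\le j<m$, the mass at $jh$ divided by the mass at $(j+1)h$ is
\[
\frac{\pi((j+1)h,jh)}{D}\cdot\frac{\binom K{jh}}{\binom{\Db}{jh}}\le N^{(1+\epsilon)(m-1)/m-1+o(1)}=o(1).
\]

We next satisfy the constraints for $s\ge mh$. The hypergeometric distribution $\pi(t,\cdot)$ has a mode at $\lfloor(t+1)(\Db+1)/(K+2)\rfloor$. As $t$ runs from $0$ to $K$, this expression takes every value from $0$ to $\Db$. Hence, for large $N$ and every $s$ with $mh\le s\le\Db$, there is $t$ such that $s<t=O(s)$ and $\pi(t,s)\ge1/(t+1)$. Starting from $s=mh$, choose such a $t$, set $z_t:=Dz_s/\binom D{t-s}$, and repeat with $t$ in place of $s$ until $s>\Db$. At each step, the mass at $t$ divided by the mass at $s$ is
\[
\frac{D}{\pi(t,s)}\cdot\frac{\binom{\Db}s}{\binom Ks}=O\big(Ns(1-p)^s\big)=o(1),
\]
uniformly in $s\ge mh$. Set all remaining $z_t$ with $t\ge1$ to zero, and let $z_0:=\hat z_0/D$.

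The total mass is $1+o(1)$, and after normalization~\eqref{eq:ineq} holds. Moreover,
\[
z_0\ge(1-o(1))\,D^{-m}\binom Dh^m\Big/\binom K{mh}=N^{-m+o(1)}(mp)^{mh}=N^{-m-(1+\epsilon)\beta(\kappa)+o(1)} .
\]
The excess is at least $(1-1/N)z_0$. Since $\epsilon$ is arbitrary, the lower bound in Theorem~\ref{thm:2} follows.

\subsection{Converse}
Consider a scalar-linear protocol with nonnegative excess. We may assume that all requested combinations are nonzero. Let their total number be $D+e$, and let $\pi_0:=\Pb(e=0)$. Then $e\ge0$ and
\[
0\le1-\Ex e=\pi_0-\Ex(e-1)^+ .
\]
The rate is $D/(D+\Ex e)$. Consequently,
\begin{equation}\label{eq:pi0}
\text{excess}\le\pi_0/N\qquad\text{and}\qquad\Ex\big[e\,\mathbf 1_{e\ge2}\big]\le2\pi_0 .
\end{equation}

Let $T_v$ be the support of a requested combination $v$, and call $v$ \emph{pure} if $T_v\subseteq E$. By recoverability, at most $e$ combinations are pure. If $e=0$, then every support lies in $W$. If $e=1$ and $v$ is pure, then the $N$ combinations span exactly $V_W+\F_qv$, so $T_{v'}\setminus W\subseteq T_v$ for all of them. Together with~\eqref{eq:pi0}, this gives, for $0<x\le1$,
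\begin{equation}\label{eq:pure}
\Ex\sum_{v\text{ pure}}x^{|T_v|}\le\frac1N\,\Ex\sum_vx^{|T_v\setminus W|}+2\pi_0 .
\end{equation}

Define $g(x):=\Ex\sum_vx^{|T_v|}$, so that $g(1)\le N$. Each query is independent of $W$. In each of the sums above, we may therefore average over $W$ with $T_v$ held fixed. In particular, $g(p)\ge\Ex\sum_v\mathbf 1_{T_v\subseteq W}\ge D\pi_0$. By~\cite[Theorem~4]{Hoe}, the mean of a convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement. Thus $\Ex\,x^{|T\setminus W|}\le(p+(1-p)x)^{|T|}$ for every fixed $T$.

Choose $t_0=O(\ln N)$ with $(1-p)^{t_0}\le N^{-m-2}$, and let $r:=1-p-t_0/K$. If $|T|\le t_0$, then $\Pb(T\subseteq E)\ge r^{|T|}$. If $|T|>t_0$, then $r^{|T|}\le N^{-m-2}$. Hence the left side of~\eqref{eq:pure} is at least $g(rx)-N^{-m-1}$. For $x=1$, that side is also at most $\Ex e\le1$. We obtain
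\[
g(r)\le2,\qquad g(rx)\le\frac1N\,g\big(p+(1-p)x\big)+2\pi_0+N^{-m-1}.
\]

Let $y_1:=p$ and $y_{j+1}:=p+(1-p)y_j/r$. Then $y_j\to j/\kappa$, so $y_j\le r$ for $j\le m-1$ and large $N$. Applying the last inequality $m-1$ times gives
\[
D\pi_0\le g(y_1)\le N^{-(m-1)}g(y_m)+4\pi_0+2N^{-m-1}.
\]
Write $y_m=r^b$, so that $b\to\beta(\kappa)\in(0,1)$. By H\"older's inequality, $g(y_m)\le g(r)^bg(1)^{1-b}\le2N^{1-b}$. Therefore $\pi_0=O(N^{-(m-1)-b})$, and by~\eqref{eq:pi0} the excess is $O(N^{-m-b})$. This completes the proof of Theorem~\ref{thm:2}.

\section{Proof of Proposition~\ref{prop:1}}
Let $\phi(j):=\sum_t\binom jtz_t$. By~\eqref{eq:rec} and Vandermonde's identity, $\phi(j+D)=N\phi(j)$ for $0\le j\le\Db$. Thus $\phi(d)=N^{-m}$ for $d:=K-mD$.

Let $x:=N^{1/D}-1$, $\varrho:=x/(1+x)$, and $y_t:=z_t/x^t$. Note that $\varrho D=(1+o(1))\ln N$. The recurrence in~\eqref{eq:rec} says that $y_s=\Ex\,y_{s+a}$ for $s\le\Db$, where $a$ has the distribution $\Bin(D,\varrho)$ conditioned to be nonzero. Let $r(k)$ be the probability that a random walk with these steps, started at $0$, visits $k$. By considering the last position of the walk that is at most $\Db$, we find constants $c_k\ge0$ such that
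\[
y_s=\sum_{k=K-2D+1}^{K-D}r(k-s)\,c_k\qquad(0\le s\le\Db).
\]

Since $\Pb(\Bin(D,\varrho)=0)=1/N$, we have $r(k)=(1-1/N)\sum_{j\ge0}\Pb(\Bin(jD,\varrho)=k)$. The sequence $i\mapsto\Pb(\Bin(i,\varrho)=k)$ is unimodal, has sum $1/\varrho$, and has maximum $O(k^{-1/2})$. Its sum over the multiples of $D$ is therefore $1/(\varrho D)+O(k^{-1/2})$. Hence $r(k)=(1+o(1))/\ln N$, uniformly in $k\ge(K-2D)/2$.

It follows that $y_s=(1+o(1))y_0$ uniformly in $s\le(K-2D)/2$, and that $y_s=O(\ln N)\,y_0$ for all $s\le\Db$. By Markov's inequality, $\Bin(d,\varrho)$ exceeds $(K-2D)/2$ with probability $O((\ln N)/D)$. We conclude that
\[
N^{-m}=\phi(d)=N^{d/D}\,\Ex\,y_{\Bin(d,\varrho)}=(1+o(1))N^{d/D}z_0 ,
\]
which proves the proposition.

\section{Numerical Results}
Table~\ref{tab:1} evaluates the four exponents of Remark~\ref{rem:1} for $N=D+1$. An entry $a$ stands for an excess of $N^{-a+o(1)}$, so a smaller entry means a higher rate. The entries are limits as $D\to\infty$, and should not be read as comparisons for small parameters.

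\begin{table}[ht]
\centering
\caption{Exponent of the excess rate for $N=D+1$ and $K/D\to\kappa$.}\label{tab:1}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\kappa$ & $2.1$ & $2.25$ & $2.5$ & $2.75$ & $3.5$ & $4.5$\\
\hline
Upper bound of~\cite{BU} & $2$ & $2$ & $2$ & $2$ & $3$ & $4$\\
\hline
Linear capacity (Theorem~\ref{thm:1}) & $2.040$ & $2.139$ & $2.369$ & $2.660$ & $3.437$ & $4.458$\\
\hline
Scalar-linear capacity (Theorem~\ref{thm:2}) & $2.075$ & $2.200$ & $2.437$ & $2.705$ & $3.458$ & $4.469$\\
\hline
Schemes of~\cite{BU,WHS,HWS} & $2.1$ & $2.25$ & $2.5$ & $2.75$ & $3.5$ & $4.5$\\
\hline
\end{tabular}
\end{table}

The fractional part of the linear exponent at $\kappa$ equals that of the scalar-linear exponent at $\kappa-1$. As $\kappa$ grows with its fractional part fixed, both of these approach the fractional part of $\kappa$. The improvement over the earlier schemes, and the benefit of subpacketization, are therefore most pronounced when the user requests a substantial fraction of the dataset.

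\end{document}
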